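# Single-Parameter Scaling BFGS with Wolfe-Type Steps Needs Θ((ln κ)^{n−1}) Iterations per Digit in the Worst Case, in Each Fixed Dimension n

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guo and Wan solve symmetric nonlinear equations by a BFGS update whose secant term is scaled to minimize the Byrd–Nocedal measure function. We determine what this scaling costs near the solution when the steps satisfy a derivative-free Wolfe-type condition. The Jacobian is assumed to be bounded, Lipschitz continuous and uniformly nonsingular, and κ denotes the condition number of its square at the solution. Our main result is a lower bound. For each fixed n ≥ 2 and all large κ, there is a diagonal linear system on which admissible step lengths force the method to spend Ω((ln κ)^{n−1}) iterations per digit forever. This holds for every fixed line search tolerance. A matching upper bound shows that the exponent n − 1 is exact, and its proof also gives an asymptotic bound O(√κ) independent of n. With tolerance at least 1/3, the memoryless version can need order κ iterations per digit already for n = 2.

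**Keywords:** symmetric nonlinear equations; scaling BFGS method; rate of convergence; lower bound; condition number

**MSC:** 90C53; 65H10

## 1. Introduction

We consider the system

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ has a symmetric Jacobian $J(x)$. Li and Fukushima [2] observed that symmetry allows the gradient of $\frac12\|F\|^2$ to be approximated from two values of $F$. Zhou [3] built a modified BFGS method on this approximation.

Guo and Wan [1] multiplied the secant term of such an update by a parameter $\gamma_k$. Following Lv et al. [4], they chose it to minimize the measure function of Byrd and Nocedal [5], with the aim of improving the conditioning. They proved global convergence of a full-matrix algorithm and a memoryless algorithm, and left local convergence open. In unconstrained optimization the same scaling is due to Cheng and Li [6], who proved R-linear convergence for uniformly convex functions.

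More is known about other updates. The unscaled BFGS method converges superlinearly [7,8], and with Armijo–Wolfe steps it eventually attains a rate independent of the condition number [9]. Nocedal and Yuan [10] showed that the directions of the Oren–Luenberger self-scaling method approach the Newton direction, although their lengths may be wrong. For methods of a different kind, Su et al. [11] obtained dimension-free global rates under uniform nonsingularity.

These results suggest that the scaling in [1] might only disturb the lengths of the directions, which a line search would repair. We therefore ask: *does the scaled method eventually forget the condition number, and if not, how much of it remains?*

We show that, in the worst case over Wolfe-type steps and for fixed $n$, exactly a factor $(\ln\kappa)^{n-1}$ remains. The main work is the lower bound. It must be achieved with $\gamma_k$ dictated by the algorithm, and it must persist for infinitely many steps in a fixed dimension. We know of no published lower bound of this kind.

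Section 2 states the algorithm. Section 3 proves convergence and the upper bound. Section 4 constructs the worst-case problems, and Section 5 concludes.

Norms are Euclidean or spectral unless marked otherwise, and $F_k=F(x_k)$, $J_k=J(x_k)$. The *compression* of a symmetric matrix to a subspace is the operator defined by restricting its quadratic form.

## 2. Development of Algorithm

Fix $\sigma\in(0,1)$, $t>0$, $\mu>0$ and a positive summable sequence $\{\eta_k\}$. Put

$$g(x,\eta)=\frac{F(x+\eta F(x))-F(x)}{\eta},\qquad g_k=g(x_k,\eta_k),\qquad s_k=x_{k+1}-x_k .$$

With $\bar\delta_k=g(x_{k+1},\eta_k)-g_k$, the update of [1] is

$$\delta_k=\bar\delta_k+\max\Big\{0,-\frac{\bar\delta_k^Ts_k}{\|s_k\|^2}\Big\}s_k+t\|F_k\|^\mu s_k,\qquad \gamma_k=\frac{\delta_k^Ts_k}{\|\delta_k\|^2},$$

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\gamma_k\frac{\delta_k\delta_k^T}{\delta_k^Ts_k}. \tag{2}$$

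Writing $\Delta_k=F_{k+1}-F_k$, we accept a step when

$$|\Delta_k^TF_{k+1}|\le\sigma|\Delta_k^TF_k|+\eta_k\|\Delta_k\|\|F_k\|. \tag{3}$$

For linear $F$ and $\eta_k=0$, this is the strong Wolfe curvature condition for $\frac12\|F\|^2$.

**Algorithm 1.**

- **Step 0.** Choose $x_0$ and a symmetric positive definite $B_0$. Set $k=0$.
- **Step 1.** If $F_k=0$, stop. Otherwise let $d_k=-B_k^{-1}g_k$.
- **Step 2.** Choose any real $\alpha_k\ne0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies (3).
- **Step 3.** Compute $B_{k+1}$ by (2), increase $k$ by one and go to Step 1.

**Remark 1.** *Algorithm 1 differs from the first algorithm of [1] in the difference parameter $\eta_k$ and in the line search. The search in [1] backtracks from $1$, and this rules out any rate depending only on the condition number. For example, if $F(x)=mx$ with a small scalar $m$ and $B_0=I$, then $B_k=I$ and $\|F_{k+1}\|\ge(1-m^2)\|F_k\|$.*

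The linear case guides the analysis. Let $F(x)=Jx$ and $A=J^2$, and drop the terms containing $t$ and $\eta_k$ from $\delta_k$ and (3). Put $W=JB^{-1}J$ and $r=J^{-1}g=F$, and let

$$v=\frac{Wr}{\|Wr\|},\qquad c=v^Tr>0,\qquad P=I-vv^T. \tag{4}$$

The inverse form of (2) shows that one iteration is

$$W_+=PWP+\tau vv^T,\qquad r_+=r-(1-\omega)cv,\qquad \tau=v^TAv, \tag{5}$$

where the line search may select any $\omega\in[-\sigma,\sigma]$. Any interval containing the spectra of $W$ and $A$ also contains that of $W_+$.

With $\tau=1$, (5) is the classical projection form of BFGS (see, e.g., [12]). In that case $(W_k-I)v_k\to0$, so the convergence factor is at most $\sigma$ for every $A$.

## 3. Convergence of Algorithm

**Assumption 1.** *$J$ is symmetric and Lipschitz continuous on $\mathbb R^n$, and there are $M\ge m>0$ with $m\|p\|\le\|J(x)p\|\le M\|p\|$ for all $x,p$.*

By Hadamard's theorem, $F$ is a bijection and $m\|x-y\|\le\|F(x)-F(y)\|\le M\|x-y\|$. Let $x^*$ solve (1), let $J_*=J(x^*)$ and $A=J_*^2$, and let $\kappa$ be the condition number of $A$. The convergence factor of a run is

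$$\rho=\limsup_{k\to\infty}\|F_k\|^{1/k},$$

with $\rho=0$ if the run stops. Below we consider infinite runs, and we put $\cos\theta_k=|\Delta_k^TF_k|/(\|\Delta_k\|\|F_k\|)$.

**Lemma 1.** *Under Assumption 1, Algorithm 1 is well defined, $\rho<1$, and*

$$\|F_{k+1}\|^2\le\Big(1-(1-\sigma)\cos^2\theta_k+\frac{\eta_k^2}{1-\sigma}\Big)\|F_k\|^2. \tag{6}$$

*Moreover, $\delta_k=As_k+O(\epsilon_k\|s_k\|)$ with $\sum\epsilon_k<\infty$.*

**Proof.** Since $\delta_k^Ts_k>0$, every $B_k$ is positive definite. Since $\|g_k\|\ge m\|F_k\|$, we have $d_k\ne0$.

If $F_k^TJ_kd_k=0$, all small $\alpha\ne0$ satisfy (3). Otherwise, consider the half-line on which $\alpha F_k^TJ_kd_k<0$. There $\Delta_k^TF_{k+1}$ is negative for small $|\alpha|$ and positive for large $|\alpha|$, and (3) holds near a zero of this function.

The vectors $F_k$ and $F_{k+1}$ differ only along $\Delta_k$. Hence (6) follows from (3) and the inequality $(\sigma a+\eta)^2\le\sigma a^2+\eta^2/(1-\sigma)$. Thus $\|F_k\|$ converges, and $\cos\theta_k\to0$ if the limit is positive. Whatever the limit, $\|\Delta_k\|\le(2\cos\theta_k+\eta_k)\|F_k\|\to0$, so $s_k\to0$.

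The derivative of $g(\cdot,\eta)$ is $J(x+\eta F(x))J(x)+O(\|F(x)\|)$. Hence $\|\delta_k\|=O(\|s_k\|)$. If $\lim\|F_k\|>0$, then $\delta_k^Ts_k/\|s_k\|^2\ge t\|F_k\|^\mu$ is bounded away from zero. If $F_k\to0$, then $\delta_k=As_k+O(\epsilon_k\|s_k\|)$ with $\epsilon_k=\|F_k\|^{\min\{1,\mu\}}$, and the same conclusion holds.

Therefore (2) is the ordinary BFGS update for $y_k=\gamma_k\delta_k$, where $y_k^Ts_k/\|s_k\|^2$ is bounded away from zero and $\|y_k\|^2/y_k^Ts_k=1$. Under these two bounds, Theorem 2.1 of [5] gives $\beta>0$ such that $s_j^TB_js_j\ge\beta\|s_j\|\|B_js_j\|$ for at least half of the first $k$ indices, for every $k>1$.

Now $B_js_j=-\alpha_jg_j$, and symmetry gives $\Delta_j^TF_j=s_j^Tg_j+o(\|s_j\|\|F_j\|)$. At those indices, $\cos\theta_j\ge\beta m/M-o(1)$. By (6), $\rho<1$. In particular $F_k\to0$ and $\sum\epsilon_k<\infty$. □

For an induction on the dimension we need a slightly larger class than (5). A *model sequence of length $N$* consists of pairs $(W_k,r_k)$, $0\le k\le N$, with $I\preceq W_0\preceq\kappa I$ and $r_k\neq0$, such that, in the notation (4),

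$$W_{k+1}=P_kW_kP_k+\tau_kv_kv_k^T,\qquad r_{k+1}=r_k-(1-\omega_k)c_kv_k+c_k\varepsilon_k .$$

Here $\tau_k\in[1,\kappa]$, $|\omega_k|\le\sigma$, and the $\varepsilon_k$ are vectors. With $\hat c_k=c_k/\|r_k\|$, the *cost* of the sequence is $\sum_{k<N}(\hat c_k^2+\|\varepsilon_k\|^2)$. Every step satisfies

$$1-\hat c_k^2-\hat c_k\|\varepsilon_k\|\le\frac{\|r_{k+1}\|}{\|r_k\|}\le1-\frac{1-\sigma^2}{2}\hat c_k^2+\hat c_k\|\varepsilon_k\|. \tag{7}$$

**Lemma 2.** *Let $N_n$ be the least integer such that every model sequence of length $N_n$ in dimension $n$ has cost greater than $1/100$. There is $C_0$, depending only on $\sigma$, such that*

$$N_n\le\min\{(C_0\ln2\kappa)^{n-1},\,2\sqrt\kappa\}.$$

**Proof.** Clearly $N_1=1$. Let $n\ge2$, and take a sequence of length $N\geq1$ and cost at most $1/100$, with $\|r_0\|=1$. By (7), $0.98\le\|r_k\|\le1.01$, so $\sum c_k^2\le0.011$.

Define

$$p_0=r_0,\qquad p_{k+1}=P_kp_k,\qquad e_k=v_k^Tp_k,\qquad \beta_k=r_k^Tp_k .$$

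Then $\|p_k\|\le1$, $\sum e_k^2\le1$ and

$$\beta_{k+1}=\beta_k-c_k(e_k-\varepsilon_k^Tp_{k+1}).$$

The Cauchy–Schwarz inequality gives $\beta_k\ge0.88$, and hence $\|p_k\|\ge1/2$.

Let $T_k=W_k^{-1}$ and $a_k=p_k^TT_kp_k\in[1/(4\kappa),1]$. We have

$$T_{k+1}=\Big(T_k-\frac{r_kr_k^T}{r_k^TW_kr_k}\Big)+\frac{v_kv_k^T}{\tau_k}, \tag{8}$$

and the matrix in parentheses annihilates $v_k$. Therefore

$$T_{k+1}p_{k+1}=T_kp_k-\frac{\beta_kr_k}{r_k^TW_kr_k},\qquad a_{k+1}=a_k-\frac{\beta_k^2}{r_k^TW_kr_k}. \tag{9}$$

Since $r_k^TW_kr_k=c_k^2/(v_k^TT_kv_k)\le\kappa c_k^2$, summing the second identity gives $\sum c_k^{-2}\le4\kappa$. Thus $N^2\le\sum c_k^2\sum c_k^{-2}\le\kappa$, which proves $N_n\le2\sqrt\kappa$.

We now remove one dimension. Let $X_k=p_k^\perp$, let $W_k'$ be the compression of $W_k$ to $X_k$, and put

$$z_k=\frac{a_k}{\beta_k}r_k-T_kp_k\in X_k .$$

By (9), also $z_k=(a_{k+1}/\beta_k)r_k-T_{k+1}p_{k+1}$. It follows that $v_k^Tz_k=a_{k+1}c_k/\beta_k$ and

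$$z_{k+1}-z_k=(v_k^Tz_k)\Big[-(1-\omega_k)v_k+\varepsilon_k+(e_k-\varepsilon_k^Tp_{k+1})\frac{r_{k+1}}{\beta_{k+1}}\Big]. \tag{10}$$

Write $v_k=\cos\phi_k\,v_k'+\sin\phi_k\,p_k/\|p_k\|$, where $v_k'\in X_k$ is a unit vector and $\cos\phi_k=\|p_{k+1}\|/\|p_k\|\ge1/2$. Then $|\sin\phi_k|\le2|e_k|$. Since $W_kz_k=(a_k/\beta_k)W_kr_k-p_k$, the vector $W_k'z_k$ is a positive multiple of $v_k'$.

Let $U_k$ be the rotation in the plane of $p_k$ and $v_k'$ that takes $v_k'$ to $v_k$. It maps $X_k$ onto $X_{k+1}$ and fixes $X_k\cap v_k'^\perp$ pointwise. With $P_k'=I-v_k'v_k'^T$, we obtain on $X_k$

$$U_k^TW_{k+1}'U_k=P_k'W_k'P_k'+\tau_kv_k'v_k'^T .$$

Put $c_k'=v_k'^Tz_k>0$. Then $v_k^Tz_k=c_k'\cos\phi_k$ and $U_k^Tz_k=z_k+c_k'O(|e_k|)$. So (10) becomes

$$U_k^Tz_{k+1}=z_k-(1-\omega_k)c_k'v_k'+c_k'\varepsilon_k',\qquad \|\varepsilon_k'\|\le C(\|\varepsilon_k\|+|e_k|),$$

with $C$ absolute. Here $\varepsilon_k'\in X_k$, because all the other terms lie in $X_k$. Identifying the spaces $X_k$ through the rotations, we see that $(W_k',z_k)_{k<N}$ is a model sequence of length $N-1$ in dimension $n-1$. The sum $\sum\|\varepsilon_k'\|^2$ is bounded by an absolute constant.

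We have $\|z_0\|\le2$. For $k<N$, (9) gives

$$\kappa\|z_k\|^2\ge z_k^TW_kz_k=\frac{a_ka_{k+1}\,r_k^TW_kr_k}{\beta_k^2}\ge\frac1{16\kappa^2}.$$

Apply the right inequality of (7) to the new sequence, take logarithms and sum, absorbing the mixed term by Young's inequality. This shows that its cost is at most $C_1\ln2\kappa$, with $C_1$ depending only on $\sigma$.

Each block of $N_{n-1}$ steps costs more than $1/100$. Hence $\lfloor(N-1)/N_{n-1}\rfloor\le100C_1\ln2\kappa$, and so $N_n\le(C_0\ln2\kappa)N_{n-1}$. □

**Theorem 1.** *Under Assumption 1, every run of Algorithm 1, from any $x_0$ and $B_0$, satisfies*

$$\rho\le\exp\Big(-\frac{1-\sigma}{200\min\{(C_0\ln2\kappa)^{n-1},\,2\sqrt\kappa\}}\Big).$$

**Proof.** Put $W_k=J_*B_k^{-1}J_*$, $r_k=J_*^{-1}g_k$, $v_k=J_*s_k/\|J_*s_k\|$, $P_k=I-v_kv_k^T$ and $\tau_k=v_k^TAv_k$. Then $W_kr_k$ is parallel to $v_k$, and

$$r_k=F_k+o(\|F_k\|),\qquad \Delta_k/\|\Delta_k\|=v_k+o(1).$$

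By Lemma 1 and the inverse form of (2),

$$W_{k+1}=Q_k^TW_kQ_k+(\tau_k+O(\epsilon_k))v_kv_k^T,\qquad Q_k=P_k+O(\epsilon_k).$$

Since $Q_k^TQ_k+v_kv_k^T=I+O(\epsilon_k)$, a positive interval containing the spectra of $A$ and $W_k$ contains that of $W_{k+1}$ after its endpoints are multiplied by factors $1+O(\epsilon_k)$. Hence $W_k$ and $T_k=W_k^{-1}$ are bounded, and (8) holds up to $o(1)$.

We next remove the influence of $B_0$ and of the early steps. Let $\bar W_0=A$ and $\bar W_{k+1}=P_k\bar W_kP_k+\tau_kv_kv_k^T$. The spectrum of $\bar W_k/\lambda_{\min}(A)$ lies in $[1,\kappa]$. The bounded matrices $E_k=W_k-\bar W_k$ satisfy $E_{k+1}=P_kE_kP_k+O(\epsilon_k)$.

As in [7], the Frobenius norm inequality $\|PEP\|_F^2\le\|E\|_F^2-\|Ev\|^2$ gives $E_kv_k\to0$. Thus $E_{k+1}-E_k\to0$, and by (8),

$$\operatorname{tr}(E_k^2T_k)-\operatorname{tr}(E_{k+1}^2T_{k+1})=\frac{\|E_kr_k\|^2}{r_k^TW_kr_k}+o(1).$$

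So the Cesàro means of $\|E_kr_k\|^2/\|r_k\|^2$ tend to zero. Consequently, along a set of indices $k$ of density one, $E_{k+j}r_{k+j}/\|r_{k+j}\|\to0$ for $0\le j<N_n$.

For all large $k$ in this set,

$$\sum_{j<N_n}\cos^2\theta_{k+j}>1/100 .$$

Indeed, otherwise pass to a subsequence on which this fails and on which $\bar W_{k+j}/\lambda_{\min}(A)$, $F_{k+j}/\|F_k\|$ and $v_{k+j}$ converge for $j\le N_n$. The limiting residuals are nonzero, because $\|F_{i+1}\|^2\ge(1-\cos^2\theta_i)\|F_i\|^2$. By (3), the limit is a model sequence with $\varepsilon_j=0$ and cost at most $1/100$. This contradicts the definition of $N_n$.

Therefore $\liminf k^{-1}\sum_{j<k}\cos^2\theta_j\ge1/(100N_n)$. Now apply (6) and Lemma 2. □

## 4. Worst-Case Problems

Let $A$ be diagonal with distinct positive entries, and let $J=A^{1/2}$. A *state* is a pair $(H,g)$ with $H=B^{-1}$ positive definite and $g\ne0$. With $s=Hg$ and $y=As$, the step (5) reads

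$$H_+=\Big(I-\frac{sy^T}{y^Ts}\Big)H\Big(I-\frac{ys^T}{y^Ts}\Big)+\frac{\|y\|^2ss^T}{(y^Ts)^2},\qquad g_+=g-(1-\omega)\frac{g^Ts}{y^Ts}\,y. \tag{11}$$

We call $\omega\in[-\sigma,\sigma]$ the *control*. The step commutes with rescaling $g$. We pass freely between $(H,g)$ and $(W,r)=(JHJ,J^{-1}g)$.

The construction adds one very small eigenvalue at a time. The method then runs a copy of itself in one dimension fewer, with almost no effect on the new coordinate. After the copy has gained order $\ln\kappa$ digits, we restore it to its starting position, while the new coordinate decreases by only a constant factor.

### 4.1. Steering the Iteration

A *sweep* consists of $n$ steps with $\omega=0$, numbered $1,\dots,n$. For an orthonormal frame $V=(v_1,\dots,v_n)$, put

$$\tau_j=v_j^TAv_j,\qquad W_V=\sum_j\tau_jv_jv_j^T,\qquad H_V=J^{-1}W_VJ^{-1}.$$

When $\omega=0$, (5) gives $r_+=Pr$ and $W_+r_+=-cPWv$, so a sweep is the Lanczos process. Up to signs, its directions are obtained by orthonormalizing $Wr,W^2r,\dots$. All $n$ steps are defined exactly when $r$ is cyclic for $W$. In that case the directions form a frame $V$, the *frame of the state*. The residual $r_j$ before step $j$ is the projection of $r$ onto $\operatorname{span}(v_j,\dots,v_n)$, and the sweep ends at $(W_V,0)$.

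A state is *regular* if the following conditions hold.

- (R1) $r$ is cyclic for $W$.
- (R2) The numbers $\tau_j$ of its frame are distinct.
- (R3) For $j<n$, $\tau_j$ is not an eigenvalue of the compression $C_j$ of $W$ to $\operatorname{span}(v_{j+1},\dots,v_n)$.

Regular states form an open set that is invariant under rescaling $g$.

**Lemma 3.** *(a) At a regular state, the derivative of the residual after $n$ steps with respect to $(\omega_1,\dots,\omega_n)$ is nonsingular at $0$.*

*(b) Consider a family of states in which the eigenvalues of $W$ tend to distinct positive limits. Let $f_1,\dots,f_n$ be orthonormal eigenvectors in any order, and suppose that all $\xi_i=f_i^Tr$ are nonzero. If $\max_{i>j}|\xi_i|/\min_{i\le j}|\xi_i|\to0$, then the distance between $\operatorname{span}(v_1,\dots,v_j)$ and $\operatorname{span}(f_1,\dots,f_j)$ tends to zero.*

**Proof.** (a) Vary only $\omega_j$. From step $j$ on, the residuals stay in $\operatorname{span}(v_j,\dots,v_n)$, so the derivative is triangular in the frame $V$. After step $j$, the matrix on this space is $\tau_j\oplus C_j$ and the residual is $r_{j+1}+\omega_jc_jv_j$.

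The remaining steps multiply this residual by $\pi(\tau_j\oplus C_j)$, where $\pi$ is the minimal residual polynomial of degree at most $n-j$ with $\pi(0)=1$. It depends continuously on $\omega_j$. At $\omega_j=0$ it equals $\det(C_j-zI)/\det C_j$, since $r_{j+1}$ is cyclic for $C_j$. The $j$th diagonal entry of the derivative is therefore $c_j\pi(\tau_j)$, which is nonzero by (R3).

(b) In the basis $(f_i)$, the minor of $(Wr,\dots,W^jr)$ with row set $\mathcal I$ equals $\prod_{i\in \mathcal I}\xi_i$ times a Vandermonde factor with nonzero limit. The minor with $\mathcal I=\{1,\dots,j\}$ dominates all the others. □

**Lemma 4.** *Let $L=n(n-1)/2$. Take a compact set $S$ of regular states, a frame $V$, a vector $w\ne0$ and $\eta>0$. There is $\nu>0$ with the following property. For every state in $S$ and every $\varrho\in(0,\nu]$, some $n(L+1)$ controls lead to a state $(H,\varrho w)$ with $\|H-H_V\|<\eta$, and $\|g\|\ge\nu$ at all earlier states.*

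**Proof.** Consider a regular state with frame $V'$, and any $w'\ne0$. By Lemma 3(a), $n$ small controls lead to $g=\varrho w'$ for every small $\varrho>0$. The resulting matrix tends to $H_{V'}$ as $\varrho\to0$. Thus, up to rescaling, we can come arbitrarily close to $(H_{V'},w')$.

Next let $V'=(f_1,\dots,f_n)$ be a frame with distinct $\tau_j$. Rotate $f_1,f_2$ through an angle $\phi$ to get $f_1'=\cos\phi\,f_1+\sin\phi\,f_2$ and $f_2'$. Consider the state with $W=W_{V'}$ and

$$Wr=f_1'+\sum_{i\ge3}\epsilon^if_i .$$

If $\sin2\phi\ne0$, Lemma 3(b) shows that its frame tends, up to signs, to the rotated frame as $\epsilon\to0$. The state is regular for small $\epsilon$ provided that

$$\text{the rotated frame has distinct }\tau_j,\qquad f_1'^TAf_1'\ne f_2'^TW_{V'}f_2'. \tag{12}$$

The same applies to any pair of frame vectors, since $H_{V'}$ does not depend on their order or signs.

Now fix a state in $S$, with frame $V^0$. Up to signs, $V$ is obtained from $V^0$ by $L$ such plane rotations, giving frames $V^1,\dots,V^L$. The conditions (12) for these rotations say that finitely many analytic functions of the $L$ angles are nonzero. They hold when all angles vanish. After an arbitrarily small change of the angles, they therefore hold together with all the conditions $\sin2\phi\ne0$, and $\|H_{V^L}-H_V\|<\eta$.

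Let $O_L$ be the set of regular states whose frame $V'$ satisfies $\|H_{V'}-H_V\|<\eta$. For $l<L$, let $O_l$ be the set of regular states from which $n$ controls lead into $O_{l+1}$. These sets are open and invariant under rescaling. By the first two paragraphs and downward induction, $O_l$ contains a state with matrix $H_{V^{l-1}}$ for $l\ge1$. Hence the given state belongs to $O_0$.

So $nL$ fixed controls take a neighborhood of the given state close to a point of $O_L$. There the implicit function theorem supplies the last $n$ controls for all small $\varrho$, with a locally uniform $\nu$. Compactness of $S$ completes the proof. □

For a regular state whose sweep passes through $(H_j,g_j)$, define

$$\Gamma(H,g)=-\sum_{j=1}^n\frac{g_j}{g_j^TH_jg_j}.$$

This vector is homogeneous of degree $-1$ in $g$. It will turn a very small residual back into a large one.

**Lemma 5.** *Let $w=J(\epsilon,\epsilon^2,\dots,\epsilon^n)^T$. For all small $\epsilon>0$, the state $(I,w)$ is regular. If $V$ is its frame, then $(H_V,\Gamma(I,w))$ is also regular.*

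**Proof.** Here $W=A$. By Lemma 3(b), $V$ tends to the standard basis up to signs. Hence the state is regular, and all matrices $W_j$ in its sweep, as well as $W_V$, tend to $A$.

As $r_j$ is parallel to $W_j^{-1}v_j$, its angle with $v_j$ tends to zero. Thus $c_j/\|r_j\|\to1$ and $\|r_{j+1}\|/\|r_j\|\to0$. It follows that

$$v_j^TJ^{-1}\Gamma(I,w)=-c_j\sum_{i\le j}\frac1{r_i^TW_ir_i}$$

has exact order $1/\|r_j\|$. Apply Lemma 3(b) to $W_V$, with the eigenvectors in the order $v_n,\dots,v_1$. The frame of the second state tends to the reversed standard basis, so this state is regular too. □

### 4.2. Adding One Dimension

Replace $A$ by $\hat A=A\oplus\lambda$. Every $(n+1)$-dimensional state with $\hat g_{n+1}>0$ has unique coordinates $(H,\zeta,u,h,\beta)$, with $H$ positive definite and $h,\beta>0$, such that

$$\hat H=\begin{pmatrix}H&-Hu\\-u^TH&h+u^THu\end{pmatrix},\qquad \hat g=\beta\begin{pmatrix}u+h\zeta\\1\end{pmatrix}.$$

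These coordinates are smooth, also at $\zeta=0$. When $\zeta\ne0$, the step (11) is defined and smooth at $\lambda=0$.

**Lemma 6.** *If $\lambda=0$ and $\zeta\neq0$, then $(H,\zeta)$ performs the $n$-dimensional step (11) with the same control, and*

$$u_+=u-\frac{\zeta}{\zeta^TH\zeta},\qquad h_+=h+\frac1{\zeta^TH\zeta},\qquad\beta_+=\beta. \tag{13}$$

*If $\lambda>0$, $\zeta=0$ and $\omega=\sigma$, then the step is*

$$(H,0,u,h,\beta)\mapsto(H,u/\sigma,0,1,\sigma\beta). \tag{14}$$

**Proof.** Put $s=H\zeta$ and $y=As$. Up to a positive factor, $\hat s=(s,1-u^Ts)$. The quadratic form of $\hat H$ at $(a,b)$ is $(a-bu)^TH(a-bu)+hb^2$.

Let $\lambda=0$, so that $\hat y=(y,0)$, and define $u_+,h_+$ by (13). Put $\bar a=a-bu_+$. Then

$$\chi:=\frac{\hat s^T(a,b)}{\hat y^T\hat s}=\frac{s^T\bar a}{y^Ts},\qquad a-\chi y-bu=(\bar a-\chi y)-\frac{b\,\zeta}{\zeta^Ts}.$$

The last two terms are $H$-orthogonal. By (11), the quadratic form of $\hat H_+$ at $(a,b)$ is therefore

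$$(\bar a-\chi y)^TH(\bar a-\chi y)+\|y\|^2\chi^2+h_+b^2=\bar a^TH_+\bar a+h_+b^2 .$$

Also $\hat g^T\hat s=\beta h_+\zeta^Ts$ and $u+h\zeta=u_++h_+\zeta$. Hence $\hat g_+=\beta(u_++h_+\zeta_+,1)$, which proves the first claim.

If $\lambda>0$ and $\zeta=0$, then $\hat s$ and $\hat y$ lie on the last coordinate axis. Thus $\hat H_+=H\oplus1$ and $\hat g_+=\beta(u,\sigma)$, which is (14). □

We must keep the condition number polynomial in a large parameter $K$. Sets defined by first-order formulas over the reals are semialgebraic, and a semialgebraic function of one variable grows at most polynomially ([13], Sections 2.2 and 2.6). This gives the following principle.

**(P)** *Suppose that a semialgebraic statement about $(K,\epsilon)$ holds, for each large $K$, for all sufficiently small $\epsilon>0$. Then there is an integer $q$ such that it holds for all large $K$ and all $0<\epsilon\le K^{-q}$.*

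We apply (P) only to statements about a number of steps that is independent of $K$. Such statements are semialgebraic, even when they quantify over states, controls and perturbations.

In an *$\epsilon$-perturbed step*, the outcome of (11) is changed arbitrarily after the control has been chosen. The matrix changes by a symmetric matrix of norm at most $\epsilon$, and the vector changes by at most $\epsilon\|g\|$. Put $\ell=\lceil\ln K\rceil$.

**Lemma 7.** *For each $n$ there are integers $0=a_1<\dots<a_n$ and $p$, and a semialgebraic family of compact sets $S=S(K)$ of states whose vector $g$ has last coordinate $1$, such that the following holds for $A=\operatorname{diag}(K^{-a_i})$ and all large $K$.*

*(i) Every state in $S$ is regular, and the relative interior of $S$ contains a state whose matrix has the form $H_V$.*

*(ii) From any state in $S$, controls can be chosen successively so that, under arbitrary $K^{-p}$-perturbations, we reach a state $(H,\beta g)$ with $(H,g)\in S$ and $\sigma/2\le\beta\le1$. This takes between $\ell^{n-1}$ and $p\ell^{n-1}$ steps, during which $\|H^{\pm1}\|\le K^p$ and $K^{-p}\le\|g\|\le K^p$.*

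We call the process in (ii) a *round*.

**Proof.** For $n=1$, take $S=[1/2,2]\times\{1\}$, $p=1$, and one step with $\omega=\sigma$.

Assume the result in dimension $n$. We shall choose, in this order, two balls $Z$ and $Y$, an amplitude $R$, the eigenvalue $\lambda$, and the new perturbation tolerance.

*The balls.* Take $w$ and $V$ from Lemma 5. Let $Z$ be a closed ball of regular states centered at $(H_V,\Gamma(I,w))$. Let $\Psi$ send a regular state to the pair formed by the final matrix of its sweep and its vector $\Gamma$. Choose a closed ball $Y$ of regular states centered at $(I,w)$, with $\Psi(Y)$ in the interior of $Z$. By (P), both radii and the $\epsilon$ of Lemma 5 can be taken to be fixed negative powers of $K$.

*The $n$-dimensional run.* Starting from $(H,\zeta)$ with $(H,\zeta/R)\in Z$, proceed as follows.

1. Use Lemma 4 and (i) to reach the relative interior of $S$, up to a positive rescaling.
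2. Perform $\ell$ rounds.
3. Use Lemma 4 to reach a state with $(H,\sigma R\zeta)$ in the interior of $Y$.

By (P), the numbers $\nu$ in both uses of Lemma 4 can be taken to be powers of $K$ independent of $R$. In stage 1 we take $\varrho=\nu$. Stage 2 changes the scale by a factor in $[(\sigma/2)^\ell,1]$. Stage 3 therefore requires a value of $\varrho$ within a fixed power of $K$ of $R^{-2}$. This is allowed when $R$ is a large enough power of $K$.

In unperturbed steps, $\|r\|$ does not increase and the spectral bounds noted after (5) apply. Hence there is $b$, independent of $R$, such that the run has between $\ell^n$ and $b\ell^n$ steps, and all its states except the last satisfy

$$\|H^{\pm1}\|<K^b,\qquad K^{-b}<\|\zeta\|/R<K^b. \tag{15}$$

Fix $R$ as a power of $K$ so large that, in addition, $b\ell^nK^{3b}/R\le1/8$ and $\Psi(Y)$ has distance more than $3/(\sigma R)$ from the complement of $Z$.

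Stages 1 and 3 have bounded length, start in compact sets and end in open sets. By continuity, compactness and (P), they tolerate $K^{-q}$-perturbations for some $q\ge p$, with (15) preserved. So does stage 2, by (ii).

*Lifting the run.* In dimension $n+1$, define

$$\hat S=\{(H,\zeta/R)\in Z,\ \|u\|\le1,\ |h-1|\le\tfrac12,\ \beta=1\}.$$

Its relative interior contains a state with matrix $H_V\oplus1$. This is the matrix associated with the frame $V$ extended by the last coordinate vector.

Let $D$ be the compact set given by the non-strict form of (15) and

$$\|u\|\le2,\qquad \tfrac14\le h\le2,\qquad|\beta-1|\le(1-\sigma)/4. \tag{16}$$

Given any $q'$, uniform continuity and (P) show the following. If $\lambda$ and the perturbation size are at most a suitable negative power of $K$, then a perturbed step from $D$ differs by at most $K^{-q'}$, in each coordinate, from the step with $\lambda=0$ in Lemma 6.

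Take $q'$ large. Then $(H,\zeta)$ performs $K^{-q}$-perturbed $n$-dimensional steps, so we can choose the controls by stages 1–3. By (13), (15) and the choice of $R$, the exact increments of $u$ and of $h$ each total at most $1/8$. The accumulated errors in $u,h,\beta$ are at most $b\ell^nK^{-q'}$, which tends to zero.

By induction over the steps, a run starting in $\hat S$ stays in $D$ until its last step. It ends in the compact set $\hat Y$ defined by (16) and $(H,\sigma R\zeta)\in Y$.

*Returning to $\hat S$.* Start in $\hat Y$. For $\lambda=0$, Lemma 6 shows that $n$ zero controls lead to $\zeta=0$ and replace $u$ by

$$u+\Gamma(H,\zeta)=u+\sigma R\,\Gamma(H,\sigma R\zeta).$$

By Lemma 3(a), the implicit function theorem and compactness, for all small $\lambda>0$ there are $n$ controls that give $\zeta=0$ exactly. They tend to zero uniformly as $\lambda\to0$.

Now apply (14). The new state has $u=0$ and $h=1$. Its pair $(H,\zeta/R)$ lies within $2/(\sigma R)+o(1)$ of $\Psi(Y)$, where $o(1)$ refers to $\lambda\to0$. For small $\lambda$, the new $\beta$ lies in $(\sigma/2,1)$, and the rescaled state lies in the relative interior of $\hat S$.

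*Regularity of $\hat S$.* Let $\lambda\to0$ along a convergent sequence of states in $\hat S$. By Lemma 6, the first $n$ sweep directions tend to $(v_j,0)$, where $(v_j)$ is the frame of a regular state in $Z$. The vector $\hat g$ after these steps is nonzero, since $\beta\to1$. Thus (R1) holds.

By orthogonality, the last direction approaches the last coordinate axis, so $\tau_{n+1}\to0$. Also $\hat A^{1/2}\hat H\hat A^{1/2}\to W\oplus0$. Conditions (R2) and (R3) now follow from those in dimension $n$ and from $\tau_j>0$. By compactness, all of $\hat S$ is regular for small $\lambda$.

*The last choices.* By (P), we can take $\lambda=K^{-a_{n+1}}$, with $a_{n+1}>a_n$, meeting all these requirements. With this $\lambda$ fixed, continuity, compactness and (P) show that the final $n+1$ steps tolerate $K^{-\hat p}$-perturbations and obey the bounds in (ii), for some $\hat p$. Increase $\hat p$ so that it also covers the lifted run. The total number of steps lies between $\ell^n$ and $\hat p\ell^n$. □

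### 4.3. The Lower Bounds

**Theorem 2.** *Fix $n\ge2$ and $\sigma\in(0,1)$. There is $C=C(n,\sigma)$ such that, for every large $\kappa$, there is a diagonal positive definite $A$ of condition number $\kappa$ with the following property. For $F(x)=A^{1/2}x$ and $B_0=I$, some run of Algorithm 1 satisfies*

$$\rho\ge1-\frac{C}{(\ln\kappa)^{n-1}}.$$

*Its step lengths are positive and satisfy (3) without the term containing $\eta_k$. The result also holds for $t=0$.*

**Proof.** Apply Lemma 7 with $K=\kappa^{1/a_n}$. Choose $x_0$ so that $(I,Ax_0)$ is regular, which is possible by Lemma 5. Use Lemma 4 to reach the relative interior of $S$ up to rescaling, and then perform rounds forever.

For $t>0$ we have $\delta_k=(A+t\|F_k\|^\mu I)s_k$, which changes only the matrix update in (11). Since $\|F_k\|\le\|F_0\|$, rescaling $x_0$ makes this change uniformly as small as we wish. It is then tolerated by the finitely many initial steps and by every round.

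After $j$ rounds, at least $j\ell^{n-1}$ steps have been taken, and $\|F_k\|$ is at least a constant times $(\sigma/2)^j$. Hence

$$\rho\ge(\sigma/2)^{1/\ell^{n-1}}\ge1-\frac{a_n^{n-1}\ln(2/\sigma)}{(\ln\kappa)^{n-1}}.\qquad\square$$

Theorems 1 and 2 together answer our question.

**Corollary 1.** *Let $\rho_n(\kappa)$ be the supremum of $\rho$ over all runs of Algorithm 1 on $n$-dimensional problems that satisfy Assumption 1 and have $\operatorname{cond}(J_*^2)\le\kappa$. For fixed $n\ge2$ and $\sigma\in(0,1)$,*

$$1-\rho_n(\kappa)=\Theta\big((\ln\kappa)^{1-n}\big)\qquad(\kappa\to\infty).$$

**Remark 2.** *For $t=0$, the run in Theorem 2 is a run of the method of Cheng and Li [6] on $\frac12x^TAx$. It satisfies the strong Wolfe conditions with constants $c_1<1/2$ and $c_2$ whenever $\sigma\le\min\{c_2,1-2c_1\}$. For large $\kappa$ we have $\rho>\sigma$, so $\cos\theta_k$ does not tend to $1$. In contrast with [10], the directions do not approach the Newton direction.*

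Finally, consider the memoryless directions of the second algorithm in [1]. For linear $F$, the first direction is $-F_0$. Each later direction corresponds to $W=PAP+(v^TAv)vv^T$, where $v$ is the unit vector along the preceding change in the residual.

**Theorem 3.** *Let $\sigma\ge1/3$, $\kappa>1$ and $F(x)=\operatorname{diag}(\sqrt\kappa,1)x$. With the memoryless directions and steps satisfying (3), there is a run with $\rho=(\kappa-1)/(\kappa+3)$.*

**Proof.** Define $\psi\in(0,\pi/6)$ by $\tan^2\psi=1/(\kappa+2)$, and put

$$v_\pm=(\cos\psi,\pm\sin\psi),\qquad r_\pm=(\pm\sin2\psi,\cos2\psi),\qquad w=(-\sin\psi,\cos\psi).$$

A step along $v_+$ with $\omega=-\tan\psi/\tan3\psi\in(-1/3,0)$ takes $r_+$ to $r_-$ multiplied by $\cos3\psi/\cos\psi=(\kappa-1)/(\kappa+3)$.

The next direction is parallel to $-(v_+^TAv_+)\sin\psi\,v_++(w^TAw)\cos\psi\,w$. Since

$$\frac{w^TAw}{v_+^TAv_+}=\frac2{\kappa+1}=\tan\psi\tan2\psi,$$

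it is parallel to $v_-$. By reflection, the pattern repeats.

To enter this cycle, take $F_0=J^{-1}v_+$, so that the first step changes the residual along $v_+$. This $F_0$ is parallel to $(\sin\chi,\cos\chi)$, where $\tan^2\chi=(\kappa+2)/\kappa$ and $2\psi\le\chi<\pi/2-\psi$. The admissible control $-\tan\psi/\tan(\chi+\psi)$ leads to a multiple of $r_-$. □

## 5. Conclusions and Future Research

Under Assumption 1 and the line search (3), the single-parameter scaling BFGS algorithm asymptotically needs $\Theta((\ln\kappa)^{n-1})$ iterations per digit in the worst case, for each fixed $n\ge2$. Unlike the unscaled method, it need never forget the condition number, and no fixed power of $\ln\kappa$ bounds its cost in all dimensions. Keeping the full matrix still helps: the cost is $O(\sqrt\kappa)$ in every dimension, whereas for $\sigma\ge1/3$ the memoryless directions can cost order $\kappa$ in the plane.

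The lower bounds use step lengths selected adversarially among the admissible ones, and the constants in Theorem 2 are not explicit. We have not determined the rate for a particular line search implementation. It also remains open whether the order $\sqrt\kappa$ is attained asymptotically when $n$ may grow with $\kappa$.
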